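# From Ensembles to Single Trajectories: A Pathwise Dirichlet Principle for Generator Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generator learning recovers the slow dynamics of a Langevin system by minimizing a reweighted Dirichlet energy along a biased simulation. The true solution minimizes this energy on average, but a simulation with a handful of transitions is far from its average. We ask by how much a wrong function can beat the true one on such a trajectory. We prove that the margin has an exponential tail of scale $\kappa/T$, for every simulation time $T$, potential, dimension and trial function. Without bias, $\kappa=4/\pi^2$. With bias, $\kappa$ is the importance weight integrated across the barrier. Both constants are optimal, and the first is approached by every sufficiently metastable system. Consequently, resolvent estimation behaves like linear regression with sub-Gaussian noise of variance $\kappa/2$, although no output is ever observed. This gives an oracle inequality with no mixing time and no uniform bound on the features, and we match it, up to a logarithm, by a minimax lower bound. It also shows why metastable states can be learned from very few transitions.

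## 1 Introduction

The slow eigenfunctions of a Langevin generator describe the metastable states of a molecule and the transitions between them. These transitions are rare, so simulations are usually run with a bias potential that lowers the barriers. The unbiased dynamics must then be recovered from biased data.

Devergne, Kostic, Parrinello and Pontil [6] do so by regressing the resolvent of the generator in an energy norm, building on [10]. Their estimator needs only reweighted values and gradients of the features. It performs well even on an alanine dipeptide trajectory that contains two transitions. Their consistency theorem does not cover this experiment, since its proof uses many independent samples to make the empirical covariances accurate.

Later work is more quantitative. For $n$ biased samples and $m$ features in dimension $d$, the bounds of [12] scale as $e^{2\beta\|V\|_\infty}\sqrt{md/n}$ times a uniform bound on the features and their gradients. They therefore deteriorate with the very bias $V$ that makes learning possible. For unbiased trajectories, resolvent estimators based on the Laplace transform [11] and on temporal differences [13] have guarantees that involve the relaxation time and uniform feature bounds. The effect of a bias on the asymptotic variance of a time average is studied in [3], and relative errors for rare events on finite state spaces in [4]. Mixing assumptions can be avoided when the regression noise is a martingale [1, 15]. Here, however, the estimator ignores the order of the data, and the regression has no observed output.

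In this work we show that the variational principle behind the estimator holds on a single trajectory, up to a margin that can be determined exactly. To our knowledge, this has not been shown before, even without bias.

**Contributions** **1)** We prove a pathwise Dirichlet principle, valid for every simulation time. **2)** We deduce an oracle inequality for the estimator of [6], in which the bias enters through its weight across the barrier. **3)** We obtain separate guarantees for rates, transition mechanisms and metastable states. **4)** We prove that the constants in the principle are optimal, and that no estimator improves on the resulting regression error by more than a logarithm.

**Paper organization** Section 2 recalls the estimator. Section 3 states the question and defines the barrier weight. Section 4 presents the principle, Section 5 its consequences, and Section 6 its optimality. The proofs are in the appendix.

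## 2 Generator learning from one trajectory

In this section, we fix the setting and write the estimator of [6] for a continuously observed trajectory.

**Langevin dynamics and bias** Let $\mathcal X$ be a flat torus of any dimension, and let the potential $U$ and the bias $V$ be smooth. We observe
$$dX_t=-\nabla(U+V)(X_t)\,dt+\sqrt{2/\beta}\,dB_t,\qquad 0\le t\le T .$$
The unbiased and biased Boltzmann distributions are $\mu\propto e^{-\beta U}$ and $\mu'\propto e^{-\beta(U+V)}$. The importance weight is $w=d\mu/d\mu'\propto e^{\beta V}$. We take $X_0\sim\mu'$. Starting from $\mu'$ conditioned on one well $A$ multiplies the failure probabilities below by at most $1/\mu'(A)$.

Write $\Gamma(f,g)=\beta^{-1}\nabla f\cdot\nabla g$ and $\Gamma(f)=\Gamma(f,f)$. The unbiased generator $\mathcal L=-\nabla U\cdot\nabla+\beta^{-1}\nabla\!\cdot\!\nabla$ satisfies $\int f\mathcal Lg\,d\mu=-\int\Gamma(f,g)\,d\mu$. The biased generator $\mathcal L'$ satisfies the same identity with $\mu'$. We write eigenvalues as $-\lambda$, so that rates are nonnegative.

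**Energy and risk** Fix a shift $\eta>0$. The reweighted empirical measure and its energy kernel are
$$\widehat\mu=\frac1T\int_0^T w(X_t)\,\delta_{X_t}\,dt,\qquad \widehat{\mathfrak E}[f,g]=\int\big(\eta fg+\Gamma(f,g)\big)\,d\widehat\mu .$$
Their expectations are $\mu$ and the population kernel $\mathfrak E$. We abbreviate $\widehat{\mathfrak E}[f]=\widehat{\mathfrak E}[f,f]$.

Let $y$ be a smooth observable, scaled so that $\operatorname{osc}y:=\max y-\min y<1$. The target is its resolvent
$$v=\eta(\eta-\mathcal L)^{-1}y,\qquad\text{so that}\qquad \mathcal Lv=\eta(v-y).$$
The empirical risk is $\widehat{\mathcal R}(h)=\int\big(\Gamma(h)+\eta(h-y)^2\big)d\widehat\mu$. Expanding it around $v$ gives
$$\widehat{\mathcal R}(v+e)-\widehat{\mathcal R}(v)=2\rho(e)+\widehat{\mathfrak E}[e],\qquad \rho(e)=\int\big(\Gamma(v,e)+e\,\mathcal Lv\big)\,d\widehat\mu. \tag{1}$$
The residual $\rho(e)$ has mean zero, so $v$ minimizes the expected risk. This is the classical Dirichlet principle.

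**The estimator** Given features $z_1,\dots,z_m\in C^1(\mathcal X)$, put $h_u=\sum_j u_jz_j$. For $\gamma>0$ define
$$\widehat{\mathsf C}=\Big(\int z_iz_j\,d\widehat\mu\Big)_{ij},\qquad \widehat{\mathsf W}=\big(\widehat{\mathfrak E}[z_i,z_j]\big)_{ij},\qquad \widehat{\mathsf W}_\gamma=\widehat{\mathsf W}+\gamma I .$$
Let $\widehat u$ minimize $\widehat{\mathcal R}(h_u)+\gamma|u|^2$. When $y=h_u$, this gives $\widehat u=\eta\widehat{\mathsf W}_\gamma^{-1}\widehat{\mathsf C}u$, which is the ridge estimator of [6] multiplied by $\eta$. The unknown normalization of $w$ only rescales $\gamma$.

The eigenpairs $(\nu_i,u_i)$ of $\widehat{\mathsf W}_\gamma^{-1}\widehat{\mathsf C}$ with $\nu_i>0$ give the learned rates $\widehat\lambda_i=1/\nu_i-\eta$ and the learned eigenfunctions $\widehat f_i=h_{u_i}$.

## 3 Learning from few transitions

The gradient of a slow eigenfunction is concentrated on the barrier. If the trajectory crosses the barrier only a few times, $\widehat{\mathsf W}$ need not be relatively close to its mean, and a trial function can lower its risk by varying where the trajectory did not go. This leads to our question:

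> *On one biased trajectory, by how much can a wrong function have lower risk than the true one?*

The answer depends on the bias through one quantity, which we now define.

**The flux of the target** Adding a constant to $y$ adds the same constant to $v$ and leaves $\rho$ unchanged. For this construction we may therefore assume $0<y<1$, and hence $0<v<1$. Split the generator into a source and a sink:
$$\mathcal Lv=a-b,\qquad a=\eta(1-y)v,\qquad b=\eta y(1-v).$$
An *ascent segment* is a path $\xi=(\xi_t)_{0\le t\le\tau}$ solving $\dot\xi_t=\beta^{-1}\nabla v(\xi_t)$. The *flux* $\mathsf J$ is the finite measure on segments obtained by distributing $\xi_0$ according to $a\,d\mu$ and stopping the path at rate $b(\xi_t)$. It is a resolvent analogue of the reactive current of transition path theory [7].

**The barrier weight** The weight of a segment is
$$\kappa(\xi)=\int_\xi w\,dv=\int_0^\tau \big(w\,\Gamma(v)\big)(\xi_t)\,dt .$$
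This integral sees $w$ only where $v$ changes. A bias that makes the barrier region more likely has small weights there, and so reduces $\kappa(\xi)$.

Throughout, $(\kappa,\varepsilon)$ denotes either of the following pairs:

- **(I)** any $\kappa>0$, with $\varepsilon=\mathsf J\{\xi:\kappa(\xi)>\kappa\}$;
- **(II)** $\kappa=\frac4{\pi^2}\max w$, with $\varepsilon=0$.

In (I), the choice $\kappa=\sup_\xi\kappa(\xi)$ gives $\varepsilon=0$. A smaller $\kappa$ sets aside the pathways that the bias covers poorly, at a cost equal to the flux they carry.

## 4 A pathwise Dirichlet principle

In this section, we present the main result. Its proof is in Appendix B.

**Theorem 1.** *Let $T>0$, and let $(\kappa,\varepsilon)$ be as in (I) or (II). There is a random variable $D\ge0$ with $\mathbb ED=\varepsilon$ such that, for every $h\in C^1(\mathcal X)$,*
$$\mathbb E\exp\Big\{\frac T\kappa\Big(\widehat{\mathcal R}(v)-\widehat{\mathcal R}(h)-D\Big)\Big\}\le1 . \tag{2}$$
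*In particular, for an unbiased simulation and every $x>0$,*
$$\mathbb P\Big\{\widehat{\mathcal R}(h)\le\widehat{\mathcal R}(v)-\frac{4x}{\pi^2T}\Big\}\le e^{-x}.$$

The last bound does not depend on the potential, the temperature, the dimension, the shift or the trial function. Each of the two risks typically fluctuates at scale $T^{-1/2}$, yet the wrong one can win only by order $T^{-1}$. In learning theory, an inequality of the form (2) with $D=0$ is called a central condition [16], and it is usually an assumption. Here it follows from the dynamics.

The proof reduces (2) to an inequality between quadratic forms, and then decomposes that inequality along ascent segments. The decomposition follows the idea of the Berman–Konsowa principle for capacities [2]. Each segment is extended so that $v$ runs over exactly $[0,1]$, which is why the constant is universal.

**The noise level** Suppose $\varepsilon=0$, and take $h=v-\kappa te/2$ in (2). By (1),
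$$\mathbb E\exp\Big\{t\,T\rho(e)-\frac{t^2}2\cdot\frac\kappa2\cdot T\,\widehat{\mathfrak E}[e]\Big\}\le1\qquad\text{for all }t\in\mathbb R .$$
This is the inequality satisfied by the score of a linear regression with Gram matrix $T\widehat{\mathsf W}$ and sub-Gaussian noise of variance $\kappa/2$. Without bias, that variance is $2/\pi^2$.

**Neural network classes** Theorem 1 needs no linear structure. The next statement applies, for example, to smooth networks with weights stored in finite precision.

**Corollary 1.** *Let $\mathcal F\subset C^1(\mathcal X)$ be countable, with weights $p_h>0$ summing to at most one. With probability at least $1-\delta$, every $h\in\mathcal F$ satisfies*
$$\widehat{\mathfrak E}[h-v]\le2\big(\widehat{\mathcal R}(h)-\widehat{\mathcal R}(v)\big)+4D+\frac{4\kappa}T\log\frac1{p_h\delta}.$$

## 5 Guarantees for generator regression from biased simulations

In this section, we apply the principle to the estimator of [6], first for the resolvent and then for the eigenpairs. The proofs are in Appendix C.

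**Resolvent regression** Define the penalized error and the effective dimensions
$$\Delta(u)^2=\widehat{\mathfrak E}[h_u-v]+\gamma|u|^2,\qquad \widehat m_\gamma=\log\det(I+\widehat{\mathsf W}/\gamma),\qquad m_\gamma=\log\det(I+\mathsf W/\gamma),$$
where $\mathsf W=\mathbb E\widehat{\mathsf W}$. Note that $m_\gamma\le m\log\big(1+\operatorname{tr}\mathsf W/(m\gamma)\big)$.

**Theorem 2.** *Let $T,\gamma>0$ and $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$,*
$$\Delta(\widehat u)^2\le\min_u\Delta(u)^2+D+\frac\kappa{2T}\Big(\widehat m_\gamma+2\log\frac1\delta\Big).$$
*Moreover,*
$$\mathbb E\,\Delta(\widehat u)^2\le\min_u\big\{\mathfrak E[h_u-v]+\gamma|u|^2\big\}+\varepsilon+\frac{\kappa\,m_\gamma}{2T}. \tag{3}$$

*(b) In case (I), let $K=\kappa+2\eta\max w/\lambda'$, where $\lambda'$ is the spectral gap of the biased process. With probability at least $1-\delta$, simultaneously for all $u$,*
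$$\int\min\{(h_u-v)^2,1\}\,\Gamma(v)\,d\mu\le6\Delta(u)^2+\varepsilon+\frac{3K}T\Big(\widehat m_\gamma+2\log\frac1\delta\Big).$$

Part (a) controls values and gradients on the configurations that were visited. The approximation error has leading constant one, and $T$ need not exceed any threshold. Part (b) is an out-of-sample bound under $\Gamma(v)\,d\mu$, a measure that lives on the transition region. It is the only place where a relaxation time appears.

**Eigenpairs** Let $\mathcal Lf=-\lambda f$ with $0<\lambda\le\eta$, and scale $f$ so that $\operatorname{osc}f<1$. Taking $y=f$ gives $v=\eta f/(\eta+\lambda)$. This choice is made only in the analysis, since the learned eigenpairs do not depend on $y$. Theorem 2 bounds $\widehat\Delta:=\Delta(\widehat u)$, which in turn controls the spectrum.

**Theorem 3.** *Let $\Lambda\ge3\eta$, possibly chosen from the data, and let $S=\operatorname{span}\{\widehat f_i:\widehat\lambda_i<\Lambda\}$. Write $\|\cdot\|$ for the norm of $L^2(\widehat\mu)$. The following hold on every trajectory.*

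*(a) Rate. If $r=\widehat\Delta/(\sqrt\eta\,\|v\|)<1$, then $|\widehat\lambda_i-\lambda|\le r(\eta+\widehat\lambda_i)$ for some $i$.*

*(b) Mechanism. There is $u$ with $h_u\in S$ and $\Delta(u)\le3\widehat\Delta$.*

*(c) States. For every $u$,*
$$\min_{h\in S}\|v-h\|\le2\|v-h_u\|+\frac{2\big(\Delta(u)+\widehat\Delta\big)}{\sqrt\Lambda}.$$

**What one transition is worth** Take $\eta=\lambda$ and define $N=2T\,\mathfrak E[v]/\kappa$. The last term of (3), divided by $\mathfrak E[v]$, is then exactly $m_\gamma/N$.

The following interpretation of $N$ is not used in any proof. In a two-state system, $f$ is close to the committor $q$ plus a constant, and $\mathfrak E[v]$ is close to half the capacity $\mathrm{cap}=\int\Gamma(q)\,d\mu$. If $w=W(q)$, then $\kappa\approx\frac12\int_0^1W$, while the biased capacity is $\mathrm{cap}/\int_0^1W$. Thus $N$ is approximately the expected number of transitions in the *biased* run.

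When the approximation error and $\varepsilon$ are negligible and $\|v\|$ has its typical size, Theorem 3 gives the following bounds.

| Quantity | Squared relative error, up to a constant |
|---|---|
| Rate | $m_\gamma/N$ |
| Mechanism (values and gradients) | $m_\gamma/N$ |
| States (values only) | $(\lambda/\Lambda)\,m_\gamma/N$ |

One may take $\Lambda$ to be the first fast *learned* rate, which is observed. If it is much larger than $m_\gamma\lambda$, the states are accurate even when $N$ is of order one. This is consistent with the two-transition experiment of [6].

## 6 Optimality

In this section, we show that metastable systems attain the constants of Theorem 1. The proof is in Appendix D.

For $0<y<1$, let $j(\sigma)=-\int_{\{v>\sigma\}}\mathcal Lv\,d\mu$ be the flux through the level $\sigma$ of $v$. Call a sequence of systems $(\mathcal X,\beta,U,\eta,y)$ *metastable* if $j(1/2)>0$ and
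$$\eta\,\mu\{\alpha\le v\le1-\alpha\}=o\big(j(1/2)\big)\qquad\text{for every }\alpha\in(0,1/2). \tag{4}$$
Informally, the time spent in the transition region per transition is short compared with $1/\eta$. The dimension is arbitrary.

**Theorem 4.** *Fix $c\in(0,1)$. Both statements below hold for $V=0$ with $\kappa=4/\pi^2$. They also hold for a suitable bias depending only on $v$, with $\kappa=\sup_\xi\kappa(\xi)$.*

*(a) Consider any system sufficiently far along a metastable sequence. For all large $T$, inequality (2) with $D=0$ and $c\kappa$ in place of $\kappa$ fails for some smooth $h$.*

*(b) For every $m,\beta,\eta$ there are a system on a circle and smooth functions $\phi_1,\dots,\phi_m$ with the following property. Let $v_\theta$ be the target under the potential $U-\beta^{-1}\sum_k\theta_k\phi_k$, keeping $V$, $y$ and the norm $\mathfrak E$ fixed. Then*
$$\liminf_{T\to\infty}\ T\,\inf_{\widetilde v}\ \sup_{|\theta|_\infty\le T^{-1/3}}\mathbb E_\theta\,\mathfrak E[\widetilde v-v_\theta]\ \ge\ c\,\frac{\kappa m}2,$$
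*where the infimum is over all estimators based on the whole trajectory.*

By Taylor's theorem, the targets in (b) lie within squared energy distance $O(T^{-4/3})$ of a fixed space of dimension at most $m+1$. The last term of (3) is therefore optimal up to the logarithm in $m_\gamma$, even among methods that use the order of the data.

## 7 Conclusions

We showed that the Dirichlet principle holds on a single biased trajectory up to a margin of scale $\kappa/T$, and we determined the best constants. This gives generator regression a noise level, set by the importance weights across the barrier, and guarantees that remain valid when the empirical covariances are inaccurate.

The results have several limits. They assume a static bias and a continuously observed overdamped trajectory. Theorem 3 shows that true slow modes are found, but it does not exclude additional learned ones. The lower bound is asymptotic and concerns the resolvent, so we do not claim that the eigenvalue bound is optimal. Finally, we have not analyzed the loss used in [6] to train the dictionary. Extending the principle to that loss and to subsampled trajectories are natural next steps.

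# Appendix

Appendix A collects the known tools. Appendices B, C and D prove the results of Sections 4, 5 and 6.

## A Background

We use two published results. The first is the spectral bound for the Feynman–Kac semigroup.

**Proposition 1** (see [17]). *Let $F$ be bounded and measurable. If $\int Fg^2d\mu'\le\int\Gamma(g)\,d\mu'$ for all smooth $g$, then $\mathbb E\exp\int_0^TF(X_t)\,dt\le1$ for every $T$.*

It suffices to check the hypothesis for $g>0$. Indeed, replacing $g$ by $(g^2+t^2)^{1/2}$ does not increase $\Gamma(g)$, and we can let $t\to0$.

**Proposition 2** (van Trees, see [9]). *Consider a regular one-parameter model with Fisher information $I(\theta)$. Let $\theta$ have a smooth prior density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. For every smooth $\psi$ and every estimator $\widetilde\psi$,*
$$\mathbb E\big(\widetilde\psi-\psi(\theta)\big)^2\ge\frac{(\mathbb E\psi'(\theta))^2}{\mathbb EI(\theta)+I_0}.$$

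We also need a one-dimensional lemma. Its first bound is a form of the Shisha–Mond inequality between arithmetic and harmonic means [14]. Its second is a form of a Sobolev inequality on the circle [8]. We include the proofs.

**Lemma 1.** *Let $G>0$ and $E$ be Lipschitz on $[0,1]$, with $E(0)=E(1)=0$. Then*
$$-\int_0^1G^2(2E'+E'^2)\le\min\Big\{(\operatorname{osc}G)^2,\ \frac4{\pi^2}\int_0^1G'^2,\ \int_0^1G^2\Big\}.$$

*Proof.* Put $H(\sigma)=\sigma+E(\sigma)$. The left side equals $\int G^2(1-H'^2)$, which gives the third bound.

Let $G_-$ and $G_+$ be the extreme values of $G$, and put $P=G_-G_+$. Expanding $(GH'-P/G)^2\ge0$ and $(G_+^2-G^2)(G^2-G_-^2)\ge0$ gives
$$G^2(1-H'^2)\le G^2+P^2/G^2-2PH'\le G_-^2+G_+^2-2PH'.$$
Since $\int H'=1$, the first bound follows.

Finally, let $Y=G\sin(\pi H/2)$ and $Z=G\cos(\pi H/2)$. Then $Y(0)=0$ and $Z(1)=0$. Wirtinger's inequality for functions vanishing at one endpoint gives
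$$\frac{\pi^2}4\int G^2=\frac{\pi^2}4\int(Y^2+Z^2)\le\int(Y'^2+Z'^2)=\int G'^2+\frac{\pi^2}4\int G^2H'^2 .$$
This is the second bound. ∎

## B Proof of the pathwise Dirichlet principle

As in Section 3, we assume $0<y<1$. We first show that the ascent segments decompose $\mu$.

**Lemma 2.** *For every bounded measurable $F$,*
$$\int F(\xi_0)\,d\mathsf J=\int Fa\,d\mu,\qquad \int\!\!\int_0^\tau F(\xi_t)\,dt\,d\mathsf J=\int F\,d\mu,\qquad \int F(\xi_\tau)\,d\mathsf J=\int Fb\,d\mu .$$

*Proof.* The first identity is the definition of $\mathsf J$. For the second, it suffices to consider smooth $F$. Let $\xi_t(x)$ be the ascent flow started at $x$, and put
$$F_t(x)=F(\xi_t(x))\exp\Big(-\int_0^tb(\xi_r(x))\,dr\Big).$$
Then $\partial_tF_t=\Gamma(v,F_t)-bF_t$. Integrating by parts,
$$\frac d{dt}\int F_t\,d\mu=-\int(\mathcal Lv+b)F_t\,d\mu=-\int aF_t\,d\mu .$$
Since $\min b>0$, we have $F_t\to0$ uniformly. Hence $\int F\,d\mu=\int_0^\infty\!\int aF_t\,d\mu\,dt$, which is the second identity. Segments stop at rate $b$, so the third identity is the second applied to $Fb$. ∎

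**Proof of Theorem 1.** Put $e=h-v$, and fix a smooth $g>0$.

*Step 1: profiles on $[0,1]$.* Along a segment, $\frac d{dt}F(\xi_t)=\Gamma(v,F)(\xi_t)$ for every $F\in C^1$. Unless the segment is a single critical point, $v$ increases strictly along it from $v_0=v(\xi_0)$ to $v_1=v(\xi_\tau)$. Define
$$G(v(\xi_t))=g(\xi_t),\qquad E(v(\xi_t))=e(\xi_t).$$
Extend $G$ to $[0,1]$ by constants. Extend $E$ linearly on $[0,v_0]$ and on $[v_1,1]$, so that $E(0)=E(1)=0$. For a critical point we have $v_0=v_1$, and the same definitions apply.

On $[v_0,v_1]$ we have $d\sigma=\Gamma(v)\,dt$ and $E'=\Gamma(v,e)/\Gamma(v)$. Using $\Gamma(v,e)^2\le\Gamma(v)\Gamma(e)$,
$$\int_0^1G^2E'=(g^2e)(\xi_0)+\int_0^\tau\big(g^2\Gamma(v,e)\big)(\xi_t)\,dt-(g^2e)(\xi_\tau),$$
$$\int_0^1G^2E'^2\le\frac{(g^2e^2)(\xi_0)}{v_0}+\int_0^\tau\big(g^2\Gamma(e)\big)(\xi_t)\,dt+\frac{(g^2e^2)(\xi_\tau)}{1-v_1}.$$
Now $a-b=\mathcal Lv$ and $a/v+b/(1-v)=\eta$. Lemma 2 therefore gives
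$$\int\!\!\int_0^1G^2E'\,d\sigma\,d\mathsf J=\int g^2\big(\Gamma(v,e)+e\mathcal Lv\big)\,d\mu,$$
$$\int\!\!\int_0^1G^2E'^2\,d\sigma\,d\mathsf J\le\int g^2\big(\Gamma(e)+\eta e^2\big)\,d\mu. \tag{5}$$
Let $\ell_e=2\Gamma(v,e)+2e\mathcal Lv+\Gamma(e)+\eta e^2$ be the integrand of the excess risk (1). The last two relations imply
$$-\int g^2\ell_e\,d\mu\le\int\Big[-\int_0^1G^2(2E'+E'^2)\,d\sigma\Big]d\mathsf J. \tag{6}$$

*Step 2: case (II).* As above, $\int_0^1G'^2\le\int_0^\tau\Gamma(g)(\xi_t)\,dt$. The second bound of Lemma 1, together with (6) and Lemma 2, yields
$$-\int g^2\ell_e\,d\mu\le\frac4{\pi^2}\int\Gamma(g)\,d\mu\le\kappa\int\Gamma(g)\,d\mu'.$$
In this case put $\chi=0$.

*Step 3: case (I).* Call a segment good if $\kappa(\xi)\le\kappa$, and bad otherwise. By Cauchy–Schwarz,
$$(\operatorname{osc}G)^2\le\Big(\int_0^\tau|\Gamma(v,g)|(\xi_t)\,dt\Big)^2\le\kappa(\xi)\int_0^\tau\frac{\Gamma(g)}w(\xi_t)\,dt .$$
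Since $d\mu/w=d\mu'$, Lemma 2 gives
$$\int_{\rm good}(\operatorname{osc}G)^2\,d\mathsf J\le\kappa\int\Gamma(g)\,d\mu'. \tag{7}$$
For the bad segments, consider the measure on $\mathcal X$ defined by
$$F\mapsto\int_{\rm bad}\Big[v_0F(\xi_0)+\int_0^\tau\big(F\,\Gamma(v)\big)(\xi_t)\,dt+(1-v_1)F(\xi_\tau)\Big]d\mathsf J .$$
It depends on neither $e$ nor $g$, and its total mass is $\varepsilon$. By Lemma 2 it is dominated by $(a+\Gamma(v)+b)\,d\mu$, so it has a bounded density $\chi\ge0$ with respect to $\mu$. Taking $F=g^2$ shows that
$$\int_{\rm bad}\int_0^1G^2\,d\sigma\,d\mathsf J=\int g^2\chi\,d\mu .$$
In (6), we apply the first bound of Lemma 1 to good segments and the third bound to bad ones.

*Step 4: conclusion.* In both cases we have obtained
$$-\int g^2\,w(\ell_e+\chi)\,d\mu'\le\kappa\int\Gamma(g)\,d\mu' .$$
Proposition 1 with $F=-w(\ell_e+\chi)/\kappa$ gives (2), where $D=\int\chi\,d\widehat\mu$. Finally, $\mathbb ED=\int\chi\,d\mu=\varepsilon$. ∎

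**Proof of Corollary 1.** Apply (2) to the midpoints $(v+h)/2$, and use Markov's inequality and a union bound. With probability at least $1-\delta$, for all $h\in\mathcal F$ and $e=h-v$,
$$\rho(e)+\tfrac14\widehat{\mathfrak E}[e]\ge-D-\frac\kappa T\log\frac1{p_h\delta}.$$
By (1), the left side equals $\frac12\big(\widehat{\mathcal R}(h)-\widehat{\mathcal R}(v)\big)-\frac14\widehat{\mathfrak E}[e]$. Rearranging gives the claim. ∎

## C Proofs for generator regression

**Proof of Theorem 2(a).** Let $\boldsymbol\rho=(\rho(z_j))_j$, and let $u^\circ$ minimize $\Delta(u)^2$. By (1), $\widehat u$ minimizes $\Delta(u)^2+2\boldsymbol\rho^\top u$. Hence $\widehat u=u^\circ-\widehat{\mathsf W}_\gamma^{-1}\boldsymbol\rho$, and
$$\Delta(\widehat u)^2=\Delta(u^\circ)^2+\boldsymbol\rho^\top\widehat{\mathsf W}_\gamma^{-1}\boldsymbol\rho .$$

We bound the last term by the method of mixtures [5, 1]. Theorem 1 with $h=v+h_u$ reads
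$$\mathbb E\exp\Big\{-\frac T\kappa\big(2\boldsymbol\rho^\top u+u^\top\widehat{\mathsf W}u+D\big)\Big\}\le1 .$$
Integrate over $u$ against the Gaussian probability density proportional to $e^{-T\gamma|u|^2/\kappa}$. Completing the square gives
$$\mathbb E\exp\Big\{\frac T\kappa\big(\boldsymbol\rho^\top\widehat{\mathsf W}_\gamma^{-1}\boldsymbol\rho-D\big)-\frac{\widehat m_\gamma}2\Big\}\le1 .$$
Markov's inequality proves the first claim. Jensen's inequality gives
$$\mathbb E\,\boldsymbol\rho^\top\widehat{\mathsf W}_\gamma^{-1}\boldsymbol\rho\le\varepsilon+\frac{\kappa}{2T}\,\mathbb E\widehat m_\gamma .$$
Since $\log\det$ is concave, $\mathbb E\widehat m_\gamma\le m_\gamma$. Together with $\mathbb E\min_u\Delta(u)^2\le\min_u\mathbb E\Delta(u)^2$, this proves (3). ∎

**Proof of Theorem 2(b).** We use the notation of Appendix B. Put
$$M(e)=\int_{\rm good}\int_0^\tau\big(\min\{e^2,1\}\,\Gamma(v)\big)(\xi_t)\,dt\,d\mathsf J .$$
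Every segment has $\int_0^\tau\Gamma(v)\,dt\le1$. By Lemma 2, the quantity to be bounded is therefore at most $M(h_u-v)+\varepsilon$.

Let $g>0$ be smooth with $\int g^2d\mu'=1$. On each segment,
$$\min G\cdot\max|E|\le\Big(\int_0^1G^2E'^2\Big)^{1/2},\qquad 1\le\min G+\operatorname{osc}G+|1-g(\xi_0)|,$$
where the first inequality uses $E(0)=0$. Multiplying the second by $\min\{\max|E|,1\}$ gives
$$\min\{\max|E|,1\}\le\Big(\int_0^1G^2E'^2\Big)^{1/2}+\operatorname{osc}G+|1-g(\xi_0)| .$$
We square this inequality and integrate it over good segments. The first two terms are controlled by (5) and (7). For the third, put $\bar g=\int g\,d\mu'\in(0,1]$. Then
$$\int(1-g)^2d\mu'=2(1-\bar g)\le2(1-\bar g^2)\le\frac2{\lambda'}\int\Gamma(g)\,d\mu',$$
and $a\,d\mu\le\eta\max w\,d\mu'$. Altogether,
$$\tfrac13M(e)\le\int g^2\big(\Gamma(e)+\eta e^2\big)\,d\mu+K\int\Gamma(g)\,d\mu'.$$
Proposition 1 now gives $\mathbb E\exp\big\{\frac TK\big(\frac13M(e)-\widehat{\mathfrak E}[e]\big)\big\}\le1$.

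Take $e=h_{u'}-v$, integrate against $e^{-T\gamma|u'|^2/K}du'$, and apply Markov's inequality. With probability at least $1-\delta$,
$$\int\exp\Big\{\frac TK\Big(\tfrac13M(h_{u'}-v)-\Delta(u')^2\Big)\Big\}du'\le\frac1\delta\int e^{-T\gamma|u'|^2/K}du'.$$
On this event, fix any $u$ and substitute $u'=u+\zeta$. The quantity $\Delta(u+\zeta)^2$ equals $\Delta(u)^2+\zeta^\top\widehat{\mathsf W}_\gamma\zeta$ plus a term linear in $\zeta$. Apply Jensen's inequality under the centered Gaussian law with density proportional to $\exp(-T\zeta^\top\widehat{\mathsf W}_\gamma\zeta/K)$. This yields
$$\frac TK\Big(\tfrac13\mathbb E_\zeta M(h_{u+\zeta}-v)-\Delta(u)^2\Big)\le\frac{\widehat m_\gamma}2+\log\frac1\delta .$$
At every point of $\mathcal X$, at least one of $|h_{u\pm\zeta}-v|$ is no smaller than $|h_u-v|$. By the symmetry of $\zeta$, it follows that $\mathbb E_\zeta M(h_{u+\zeta}-v)\ge\frac12M(h_u-v)$. This proves the claim. ∎

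**Proof of Theorem 3.** Diagonalize $\widehat{\mathsf C}$ and $\widehat{\mathsf W}_\gamma$ simultaneously. Directions with $\nu_i=0$ give functions that vanish in $L^2(\widehat\mu)$. Normalize the others so that the $\widehat f_i$ are orthonormal in $L^2(\widehat\mu)$. Then $u_i^\top\widehat{\mathsf W}_\gamma u_k=(\eta+\widehat\lambda_i)\delta_{ik}$.

Write $v=\sum_ic_i\widehat f_i+v_\perp$ orthogonally, and put $t_i=(\eta+\lambda)/(\eta+\widehat\lambda_i)$. Since $\eta y=(\eta+\lambda)v$, the normal equations give $\widehat u=\sum_it_ic_iu_i$. Therefore
$$\sum_i(1-t_i)^2c_i^2+\|v_\perp\|^2=\|v-h_{\widehat u}\|^2\le\widehat\Delta^2/\eta. \tag{8}$$

(a) Suppose that $|1-t_i|>r$ for every $i$. Since $r<1$, the left side of (8) would exceed $r^2\|v\|^2=\widehat\Delta^2/\eta$. Hence $|1-t_i|\le r$ for some $i$, which is the claim.

For the remaining parts, call $i$ fast if $\widehat\lambda_i\ge\Lambda$. Fast indices have $t_i\le1/2$. Write $|u|_\gamma^2=u^\top\widehat{\mathsf W}_\gamma u$. The triangle inequality for the seminorm $(\widehat{\mathfrak E}[h]+\gamma|u|^2)^{1/2}$ on pairs $(h,u)$ gives
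$$|\Delta(u)-\widehat\Delta|\le|u-\widehat u|_\gamma\le\Delta(u)+\widehat\Delta. \tag{9}$$

(b) Obtain $u$ from $\widehat u$ by deleting its fast components. We have $t\le2(1-t)^2$ for $0\le t\le1/2$. Thus (8) gives
$$|u-\widehat u|_\gamma^2=(\eta+\lambda)\sum_{\rm fast}t_ic_i^2\le2(\eta+\lambda)\widehat\Delta^2/\eta\le4\widehat\Delta^2 .$$
The claim follows from (9).

(c) Let $Q$ be the projector onto $S^\perp$ in $L^2(\widehat\mu)$. Since $1-t_i\ge1/2$ for fast $i$,
$$\|Qv\|\le2\|Q(v-h_{\widehat u})\|\le2\|v-h_u\|+2\|Qh_{u-\widehat u}\| .$$
Expanding in the diagonalizing basis shows that $\|Qh_{u'}\|^2\le|u'|_\gamma^2/\Lambda$ for every $u'$. Apply this to $u'=u-\widehat u$ and use (9). ∎

## D Proof of optimality

**Proof of Theorem 4.** We first compute the fluctuations of the residual in suitable directions.

*Step 1: a central limit theorem.* Suppose that $e$ is smooth and that $we\nabla v=\nabla\phi$ for a smooth $\phi$. Integration by parts gives
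$$\mathcal L'\phi=w\big(\Gamma(v,e)+e\mathcal Lv\big). \tag{10}$$
Put
$$s(e)=\int\Gamma(\phi)\,d\mu'=\int we^2\,\Gamma(v)\,d\mu .$$
By Itô's formula, $T\rho(e)$ is a bounded term plus a martingale with bracket $2\int_0^T\Gamma(\phi)(X_t)\,dt$. The ergodic theorem and the martingale central limit theorem give
$$\sqrt T\rho(e)\Rightarrow\mathcal N\big(0,2s(e)\big),\qquad \widehat{\mathfrak E}[e]\to\mathfrak E[e]\quad\text{almost surely.} \tag{11}$$

*Step 2: extremal directions.* Take $e=E(v)$ with $E\in C_c^\infty(0,1)$. Take $w=\omega W(v)$, where $W$ is smooth and positive on $[0,1]$ and $\omega$ is the normalizing constant. Step 1 applies with $\phi=\omega\int_0^vWE$.

For continuous $F$, integrating by parts against a primitive of $F$ gives
$$\int F(v)\,\Gamma(v)\,d\mu=\int_0^1F(\sigma)j(\sigma)\,d\sigma .$$
Since $|\mathcal Lv|\le\eta$, we have $|j(\sigma)-j(1/2)|\le\eta\,\mu\{\alpha\le v\le1-\alpha\}$ for $\sigma\in[\alpha,1-\alpha]$. By (4), $j(\sigma)/j(1/2)\to1$ uniformly on the support of $E$, and $\eta\int e^2d\mu=o(j(1/2))$. Along a metastable sequence, therefore,
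$$\frac{4s(e)}{\omega\,\mathfrak E[e]}\longrightarrow\frac{4\int_0^1WE^2}{\int_0^1E'^2}.$$

Without bias, $W=1$ and $\omega=1$. Letting $E$ approximate $\sin\pi\sigma$ in $H_0^1$ makes the limit arbitrarily close to $4/\pi^2$.

With bias, let $E$ approximate $\min\{\sigma,1-\sigma\}$ in $H^1_0$, and let $W$ have integral one and concentrate at $1/2$. The limit is then arbitrarily close to $1$, while $\sup_\xi\kappa(\xi)\le\omega$.

In both cases we can fix $E$ and $W$ so that, sufficiently far along the sequence,
$$4s(e)>c\kappa\,\mathfrak E[e]. \tag{12}$$

*Step 3: proof of (a).* Take $h=v-c\kappa e/(2\sqrt T)$. With $c\kappa$ in place of $\kappa$, the exponent in (2) equals $\sqrt T\rho(e)-c\kappa\,\widehat{\mathfrak E}[e]/4$. By (11) and Fatou's lemma, the lower limit of the expectation is at least $\exp\{s(e)-c\kappa\,\mathfrak E[e]/4\}$. This exceeds one by (12).

*Step 4: a system with many barriers.* Work on $\mathbb R/2m\mathbb Z$. Fix a smooth, odd, $2$-periodic function $r$, with $0\le r\le1$ on $[0,1]$ and $r=1$ on $[\frac14,\frac34]$. For small $l>0$, let $A=[\frac{1-l}2,\frac{1+l}2]$.

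Choose a smooth, even, $2$-periodic function $p\ge1$. Require that $p=1$ on $A$, and that $p\ge n$ at the points of $[0,1]$ at distance at least $1/n$ from $A$. Set
$$U=-\beta^{-1}\log p,\qquad v(x)=l+\frac{1-2l}l\int_0^x\frac rp,\qquad y=v-\frac{\mathcal Lv}\eta .$$
As $n\to\infty$, the function $\mathcal Lv=(1-2l)r'/(\beta lp)$ tends to zero uniformly. On $[0,1]$, the function $v$ converges uniformly to the ramp that rises from $l$ to $1-l$ across $A$. For $n=n(l)$ large enough, we thus have $0<y<1$, and $v\notin[2l,1-2l]$ on $[0,1]\setminus A$.

With $Z=\int p$ and $2l<\alpha$, it follows that
$$\mu\{\alpha\le v\le1-\alpha\}\le\frac{2ml}Z,\qquad j(1/2)=\frac{2m(1-2l)}{\beta lZ}.$$
These systems satisfy (4) as $l\to0$. Fix one for which (12) holds and $e$ vanishes near the integers.

For $k=1,\dots,m$, let $e_k=e\,\mathbf 1\{k-1\le|x|\le k\}$ on $[-m,m]$. These functions are smooth and $\mathfrak E$-orthogonal. By symmetry, each of them satisfies (12). The function $we_kv'$ is odd, so it is the derivative of a smooth function $\phi_k$ on the circle.

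*Step 5: proof of (b).* The target $v_\theta$ depends smoothly on $\theta$ and satisfies
$$\int\big(\Gamma(v_\theta,e_k)+\eta(v_\theta-y)e_k\big)\exp\Big(\sum_i\theta_i\phi_i\Big)d\mu=0 .$$
Put $\psi_k(\theta)=\mathfrak E[v_\theta,e_k]$. Differentiating at $\theta=0$ and using (10),
$$\partial_k\psi_k(0)=-\int\phi_k\,\mathcal L'\phi_k\,d\mu'=s(e_k).$$
The parameter $\theta_k$ adds $\beta^{-1}\theta_k\phi_k'$ to the drift. By Girsanov's theorem, the Fisher information of the stationary trajectory for $\theta_k$ is
$$\frac T2\int\Gamma(\phi_k)\,d\mu'_\theta+O(1)=\frac T2\,s(e_k)\,(1+o(1)),$$
uniformly on $|\theta|_\infty\le T^{-1/3}$.

Rescale a fixed smooth product prior to this cube. Its Fisher information is $O(T^{2/3})=o(T)$. Apply Proposition 2 to $\theta_k$, conditionally on the other coordinates. Every estimator of $\psi_k$ then has Bayes risk at least $(2s(e_k)+o(1))/T$.

Finally, Bessel's inequality gives
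$$\mathfrak E[\widetilde v-v_\theta]\ge\sum_{k=1}^m\frac{\big(\mathfrak E[\widetilde v,e_k]-\psi_k(\theta)\big)^2}{\mathfrak E[e_k]}.$$
The worst-case risk is at least the Bayes risk. Hence the lower limit in (b) is at least $\sum_k2s(e_k)/\mathfrak E[e_k]$, which exceeds $c\kappa m/2$ by (12). ∎
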